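# Cumulative subtraction on many piles is universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Cumulative Subtraction (CS), two players take turns removing pebbles from one of several piles. The permitted amounts form a finite set, and each player scores what he or she removes. On one pile the zero-sum outcome is eventually periodic. Cohensius, Larsson, Meir and Wahlstedt conjectured that on two piles it is eventually periodic along every diagonal. We prove that with sufficiently many piles the outcome can instead carry out any computation. For every Turing machine there are an action set and a number of piles for which the outcomes display the run of the machine, with time running along the diagonal. It follows that there are a fixed action set and a fixed position for which deciding the outcome, after $n$ pebbles are added to every pile, is EXPTIME-complete for $n$ given in binary. The number of piles is a large constant, and the two-pile conjecture is not settled here.

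## 1 Introduction

Alice and Bob have two piles in front of them, with 4 and 7 pebbles. In each turn a player removes 2 or 3 pebbles from one pile and keeps them. Alice begins, and she decides to take 3. Does it matter which pile she takes them from?

It does. If she chooses the larger pile, the piles become equal, and by copying Bob she finishes 3 ahead. If she chooses the smaller pile, Bob takes 2 from the other, and she finishes only 2 ahead. This paper shows how difficult the choice of pile can become.

**Definition 1 (Multi pile CS).** Fix a finite set $S$ of positive integers, the *actions*, and let $m=\max S$. A position is a vector $x\in\mathbb Z_{\ge0}^k$ of pile sizes. The players *Positive* and *Negative* alternate, and Positive starts. A move takes $s\in S$ pebbles from one pile of size at least $s$. Play ends when no move is possible. The *score* is the amount taken by Positive minus the amount taken by Negative, and the *result* is the final score. Positive maximizes the result and Negative minimizes it.

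**Definition 2 (Outcome).** The outcome of a position $G$ is $o(G)=0$ if there is no move. Otherwise
$$o(G)=\max\{s-o(G')\},$$
where the maximum is over all moves that take an amount $s$ and lead to $G'$.

**Definition 3 (Diagonal).** Let $\mathbf 1=(1,\dots,1)$. The *diagonal* through $x$ is the sequence of positions $x+n\mathbf 1$, $n\ge0$.

If the last player to move wins, subtraction games on several piles are easy. The nim-values of one pile are eventually periodic, and the Sprague–Grundy theorem combines them. So, for a fixed $S$, the winner is eventually periodic along every diagonal and can be found in polynomial time.

Stewart [10] looked for a similar theory under scoring play. He conjectured that the outcome of one pile eventually has period $2m$, and this is the main theorem of Cohensius, Larsson, Meir and Wahlstedt [4]. Their computations with two piles also showed greedy and periodic behavior. They conjectured that the two-pile outcome is eventually periodic along every diagonal [4, Section 8]. Behind these conjectures lies a general question: does CS become simple once all the piles are large?

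## 2 Contribution

We answer this question in the negative. Our results are the following.

1. Theorem 10 is the main result. For every Turing machine there are $S$, $k$, a position $x$ and a sign vector $\varepsilon$ such that $o(x+mt\mathbf 1+mp\varepsilon)$ reports on tape cell $p$ at time $t$, for all $|p|\le t$.

2. By Corollary 11, there is an action set for which, on every sufficiently large number of piles, the outcome along a single diagonal is EXPTIME-complete. Thus the many-pile version of the diagonal conjecture is false. Moreover, CS has no substitute for nim-values that can be both computed and combined in polynomial time.

3. By Corollary 12, there are fixed $S$ and $k$ for which it is undecidable whether the outcome along a given diagonal, read at every $m$-th position, is eventually periodic.

The idea is that a large pile can carry an option. A player may change the value of its last pebbles by once taking slightly less than $m$. The option expires when the pile runs out, so greedy moves decide whose options expire first. In Sections 3 and 4 we show that the final score can depend in an arbitrary way on the options that were used. In Sections 5 and 6 we make races between expiring options compute.

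The closest earlier results concern normal play games in which one move changes several piles. Fink [5] and Larsson and Wästlund [7] proved that such games are computationally universal. Gurvich and Vyalyi [6] found a fixed game of this kind that requires exponential time. From [6] we borrow the diagonal layout of a computation and the use of one machine that handles all inputs. These constructions write the program into the move vectors. That is not possible in CS, where a move changes one pile and all piles obey the same rule.

Disjunctive sums are also known to be hard, by Morris [9] and by Burke et al. [1, 2]. In those results the components are described in the input. Here the rules and the number of components are fixed, and each component alone has an eventually periodic outcome.

## 3 CS with coupons

Write $[x]$ for a pile of $x$ pebbles, and $+$ for placing components side by side. We allow one more kind of component. The *coupon* $\langle c\rangle$ has a single move, which takes the amount $c$ and removes the coupon. The coupon $\langle0\rangle$ is empty, and $q\langle c\rangle$ denotes $q$ copies of $\langle c\rangle$. Definition 2 applies unchanged. We write $G\equiv H$ if $o(G+K)=o(H+K)$ for all positions $K$.

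Part (iii) of the first lemma is a case of Milnor's inequalities [8].

**Lemma 1.** *For all positions $G$ and $H$:*

*(i) $o(G)\ge0$, and $o(G)$ is at most the largest amount that one move in $G$ can take;*

*(ii) $o(G+G)=0$;*

*(iii) $|o(G+H)-o(G)|\le o(H)$;*

*(iv) if $o(G+H)=0$, then $G\equiv H$.*

*Proof.* The largest available amount never increases during play, so greedy play secures at least $0$. The upper bound in (i) then follows from the recursion. For (ii), the second player copies the first.

We prove (iii) by induction. A move in $G$ is worth
$$s-o(G'+H)\le s-o(G')+o(H)\le o(G)+o(H),$$
and the same bound holds for a move in $H$. An optimal move of $G$ is worth at least $s-o(G')-o(H)=o(G)-o(H)$. If $G$ has no move, the lower bound follows from (i).

For (iv), parts (ii) and (iii) give $o(G+K)=o(G+K+G+H)=o(H+K)$. ∎

The *shadow* of a sum of coupons is the set of positive reals that are smaller than an odd number of the coupon values. Shadows add by symmetric difference, and we ignore their endpoints.

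**Lemma 2.** *The outcome of a sum of coupons is the length of its shadow.*

*Proof.* Let $D$ be the shadow. By induction, taking $\langle c\rangle$ is worth $c-|D\,\triangle\,(0,c)|\le|D|$. Equality holds for the largest coupon, since then $D\subseteq(0,c)$. ∎

In the next two proofs we bound an outcome from above by giving a reply to every first move. If $s$ is answered by $s'$ and the position $G''$ results, then the first move is worth at most $s-s'+o(G'')$. Lemma 3 extends one-pile estimates of Stewart [10, Lemma 13] to sums.

**Lemma 3.**

*(i) If $u\in S\cup\{0\}$ and $q\ge0$, then $[qm+u]\equiv q\langle m\rangle+\langle u\rangle$.*

*(ii) Let $G$ consist of $q_0$ coupons $\langle m\rangle$, other coupons of value at most $\rho$, and piles $[q_im+r_i]$ with $q_i\ge0$ and $0\le r_i\le\rho$. If $q_0+q_1+\cdots$ is even, then $o(G)\le\rho$.*

*Proof.* (i) We show by induction that
$$o([qm+u+y]+q\langle m\rangle+\langle u\rangle)\le y\qquad\text{for all }y\ge0.$$
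The case $y=0$ then gives the claim, by Lemma 1(iv).

If the first player takes a coupon, the second takes the same amount from the pile, and $y$ is unchanged. Suppose that the first player takes $s$ from the pile. If $q\ge1$, the reply is $\langle m\rangle$. This replaces $y$ by $y+m-s$, and gives the bound $s-m+(y+m-s)=y$. If $q=0<u$, the reply is $\langle u\rangle$, which gives the bound $s-u+(u+y-s)=y$. If $q=u=0$, then $s\le y$.

(ii) Let the first player take $s$. If $s\le\rho$, we are done by Lemma 1(i). Otherwise the move takes a coupon $\langle m\rangle$, or it is made in a pile with $q_i\ge1$. In the second case rewrite that pile as $(q_i-1)m+(r_i+m-s)$. The sum of the $q$'s is now odd, so the second player can take $m$ and make it even again. By induction the first move is worth at most $s-m+(\rho+m-s)=\rho$. ∎

**Lemma 4.** *Let $s\in S$ and $y\ge0$. Suppose that the interval $(s,s+y]$ contains no action, and no sum of two actions smaller than $s$. Then $[s+y]\equiv\langle s\rangle+[y]$.*

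*Proof.* We show by induction on $y$ that $o([s+y]+\langle s\rangle+[y])=0$. Taking the coupon and taking $s$ from the larger pile answer each other, and they leave $[y]+[y]$. An action $s'\le y$ in either pile is copied in the other, and induction applies.

The remaining move takes $s'$ from the larger pile, where $y<s'<s$. The reply is the coupon. Any action $s''$ that is now available satisfies $s''\le s+y-s'<s$. The hypothesis forces $s'+s''\le s$. So, by Lemma 1(i), the first move is worth at most $0$. ∎

## 4 CS with marks

The next definition isolates the game of expiring options.

**Definition 4 (Marking game).** There are $\ell\ge1$ *rows*, each owned by one of the players. There is also a function $W$ from sets of rows to $\{0,1\}$. Row $i$ starts with length $q_i\ge0$. A row is *alive* if its length is positive, and *dead* otherwise.

The players alternate, and Positive starts. A move shortens any live row by one. If the mover owns that row, the move may also *mark* it. When all rows are dead, let $M$ be the set of marked rows. Positive wins if $W(M)=1$, and Negative wins otherwise.

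A player wins *robustly* if he or she has a strategy that wins even when the opponent may skip turns.

We now construct an action set from the rows, their owners and $W$. It does not depend on the lengths.

Let $P$ be the set of Positive's rows, and let $\lambda=2^\ell$. List all sets of rows as $I_1=\varnothing,I_2,\dots,I_\lambda$, and put $I_{\lambda+1}=\varnothing$. For $1\le j\le\lambda$, define
$$\chi_j(M)=(-1)^{|I_j\setminus M|},\qquad w_j=\sum_M W(M)\chi_j(M).$$
Then $|w_j|\le\lambda$, and Fourier inversion on the Boolean cube gives
$$\sum_{j=1}^{\lambda}w_j\chi_j(M)=\lambda W(M).\tag{1}$$

Put
$$c_j=10^{j+1}\lambda\quad(0\le j\le\lambda),\qquad d=10c_\lambda,\qquad R=100\ell d,\qquad m=1000\ell d.$$
For a row $i$, let $J_i$ be the set of $j\in\{1,\dots,\lambda\}$ such that $i$ lies in exactly one of $I_j$ and $I_{j+1}$. Let $h_i=\sum_{j\in J_i}c_j$. This number is even, and $0<h_i<d$. Put
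$$a_i=(10\ell+3i)d,\qquad r_i=a_i-d,\qquad s_i=r_i-h_i,\qquad b_i=a_i-h_i/2.$$

The set $S$ consists of

- the *low* actions $c_j/5$, $\ e_j=13c_j/20-w_j\ $ and $c_j$, for $1\le j\le\lambda$;
- the *middle* actions $s_i$, $b_i$ and $a_i$, for $1\le i\le\ell$;
- the actions $R$, $m-d$ and $m$.

Note that $r_i$ is not an action.

The intervals $K_j=(c_{j-1},c_j)$ and $L_i=(s_i,a_i)$ are pairwise disjoint. Let $Y_j=(c_j/5,e_j)\subset K_j$. Let $Z_i\subset L_i$ be $(b_i,a_i)$ if $i\in P$, and $(s_i,b_i)$ otherwise. Let $C$ be the sum of $\langle a_1\rangle,\dots,\langle a_\ell\rangle$ and of one coupon for each endpoint of each $Y_j$ and each $Z_i$. All coupon values in $C$ are actions.

For a set $M$ of rows, define the *endgame*
$$E(M)=C+\sum_{i\in M}\langle a_i\rangle+\sum_{i\notin M}[r_i].$$
The endgame evaluates $W$, and it pays $d$ to the owner of every marked row.

**Lemma 5.** *There is an integer $\theta$, with $86\ell d\le\theta\le100\ell d$, such that for all $M$,*
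$$R-o(E(M))=\theta+\lambda W(M)+d\,\bigl(|M\cap P|-|M\setminus P|\bigr).$$

*Proof.* We first use Lemma 4 to show that
$$[r_i]\equiv\langle s_i\rangle+\sum_{j\in J_i}\langle c_j\rangle.\tag{2}$$

The interval $(s_i,r_i]$ contains no action. A sum of two middle actions exceeds $20\ell d>r_i$. Every other sum of two actions smaller than $s_i$ is at most $a_i-2d<s_i$. Hence $[r_i]\equiv\langle s_i\rangle+[h_i]$.

Next let $j\ge1$ and $y\le c_j/9$. There is no action in $(c_j,c_j+y]$. The actions smaller than $c_j$ are $e_j\in[0.64c_j,0.66c_j]$ and numbers that are at most $0.2c_j$. So a sum of two of them is at most $0.86c_j$ or at least $1.28c_j$. Hence $[c_j+y]\equiv\langle c_j\rangle+[y]$. Applying this to the terms of $h_i$, from the largest down, proves (2).

Thus $E(M)$ is equivalent to a sum of coupons, and we compute its shadow. Group the component of row $i$ with the coupon $\langle a_i\rangle$ in $C$. If $i\in M$, the two cancel. If $i\notin M$, their shadow is
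$$L_i\cup\bigcup_{j:\ i\in I_j}K_j,$$
because $J_i$ has an odd number of elements $j'\ge j$ exactly when $i\in I_j$. The rest of $C$ has shadow $\bigcup Y_j\cup\bigcup Z_i$.

Inside $K_j$, the total shadow is $Y_j$ if $\chi_j(M)=1$, and $K_j\setminus Y_j$ otherwise. Since $|Y_j|=|K_j|/2-w_j$, its length is $|K_j|/2-w_j\chi_j(M)$.

Inside $L_i$, the total shadow is $Z_i$ if $i\in M$, and $L_i\setminus Z_i$ otherwise. So marking row $i$ changes this length from $d+h_i/2$ to $h_i/2$ if $i\in P$, and from $h_i/2$ to $d+h_i/2$ if $i\notin P$.

Lemma 2 and (1) now give the formula, with $\theta=R-o(E(\varnothing))-\lambda W(\varnothing)$. The bounds follow from $0\le o(E(\varnothing))\le a_\ell=13\ell d$ and $\lambda<d$. ∎

**Theorem 6.** *Let $q_0,q_1,\dots,q_\ell\ge0$ have an even sum, and let*
$$G=\sum_{i=1}^{\ell}[q_im+r_i]+q_0\langle m\rangle+\langle R\rangle+C.$$
*If Positive robustly wins the marking game with lengths $q_1,\dots,q_\ell$, then $o(G)=\theta+\lambda$. If Negative wins it robustly, then $o(G)=\theta$.*

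*Proof.* Taking $m-d$ from $[qm+r_i]$ requires $q\ge1$, and it leaves $[(q-1)m+a_i]$. Whenever this happens, we replace that pile by $(q-1)\langle m\rangle+\langle a_i\rangle$. By Lemma 3(i), no outcome changes.

We regard pile $i$, or the coupons $\langle m\rangle$ that replaced it, as row $i$. Call a move *long* if it takes $m$ or $m-d$, and *short* otherwise. A short move takes at most $R$. Moves translate to the marking game as follows.

- Taking $m$ from a row shortens it.
- Taking $m-d$ from a row shortens and marks it. If the row belongs to the other player, we call this move a *foul*.
- Taking one of the $q_0$ extra coupons is a skip. So is Positive's taking $\langle R\rangle$.

At most $\ell$ moves take $m-d$. Let $Q$ be the total length of the rows plus the number of extra coupons left. It starts even, every long move lowers it by one, and $m$ can be taken whenever $Q>0$.

The *opening* lasts until $Q=0$ and $\langle R\rangle$ is gone. A short move in the opening is *irregular*, unless it is Positive's taking the coupon $\langle R\rangle$.

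Fix a player $X$ and any strategy for $X$ in the marking game against an opponent who may skip. Let $X$ follow this strategy until all rows are dead or the opponent fouls. After that, $X$ takes $m$ as long as $Q>0$. If $X$ is Positive, she takes $\langle R\rangle$ when $Q=0$. Once the opening is over, or the opponent has made an irregular move, $X$ plays optimally. Negative can always follow this plan, because $Q$ is odd at his turns while $\langle R\rangle$ is present.

Suppose first that no irregular move occurs. The opening then consists of an even number of long moves and Positive's taking $\langle R\rangle$. So each player makes half of the long moves, and Negative moves first in $E(M)$. Each mark has cost its maker $d$. By Lemma 5, optimal play from here gives the result $\theta+\lambda W(M)$, changed by $2d$ against the offender for each foul. Player $X$ makes no foul, and $2d>\lambda$.

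There are three kinds of irregular move. We estimate them with Lemma 1(i).

(a) *Negative moves irregularly.* Positive has made one long move more than he has. The result is at least $m-\ell d-R>\theta+\lambda$.

(b) *Positive moves irregularly after taking $\langle R\rangle$.* Negative has made one long move more than she has. The result is at most $2R-m+\ell d<\theta$.

(c) *Positive moves irregularly while $\langle R\rangle$ is present.* Before this move, $Q$ is even and the score is at most $\ell d$. If she takes at most $a_\ell$, the result is at most $14\ell d<\theta$. Otherwise she takes $R$ from a pile $[qm+r_i]$ with $q\ge1$, and leaves $[(q-1)m+(r_i+m-R)]$. Negative can answer by taking $m$, after which Lemma 3(ii) applies with $\rho=a_\ell+m-R$. The result is at most $\ell d+R-m+\rho=14\ell d<\theta$.

So, with any strategy, Positive secures at least $\theta$ and Negative concedes at most $\theta+\lambda$. With a robust winning strategy, Positive secures $\theta+\lambda$, or Negative concedes only $\theta$, respectively. ∎

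## 5 Marking games with claims

Fix a finite alphabet $\Gamma$, a subset $F\subseteq\Gamma$ and a symbol $*\notin\Gamma$. Let $\Gamma_*=\Gamma\cup\{*\}$, and fix a map $f:\Gamma_*^2\to\Gamma$. Define a table on $\mathbb Z_{\ge0}^2$ by
$$T(i,j)=\begin{cases}*,&\text{if } ij=0,\\ f\bigl(T(i-1,j),\,T(i,j-1)\bigr),&\text{otherwise.}\end{cases}\tag{3}$$
Cells with $ij=0$ form the *boundary*, and the others are *interior*. Let $n_1,n_2\ge1$ and $n=n_1+n_2$. Throughout this section, $X$ is Positive if $T(n_1,n_2)\in F$, and Negative otherwise.

We want a marking game that $X$ wins robustly. We start from the usual game for checking a table, in which one player states the two parents of an entry and the other picks one to dispute [3]. A marking game cannot forbid any move, so we express the rules by counting.

Form a directed graph. Positive's vertices are *start*, *stop*, and $(\delta,b)$ for $\delta\in\{1,2\}$ and $b\in\Gamma_*$. Negative's vertices are *exit* and the pairs $\beta=(\beta_1,\beta_2)\in\Gamma_*^2$. Positive's edges are
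$$\textit{start}\to\beta\ \text{ if } f(\beta)\in F,\qquad(\delta,b)\to\beta\ \text{ if } f(\beta)=b,\qquad(\delta,*)\to\textit{exit}.$$
Negative's edges are $\beta\to(\delta,\beta_\delta)$, for $\delta=1,2$, and $\textit{exit}\to\textit{stop}$.

**Definition 5 (Debate).** The players alternate, and Positive starts. At each turn a player *records* any one of his or her edges, or passes. For a set $A$ of edges, $\nu(A)$ is the number of recorded edges in $A$, counted with multiplicity.

A *goal* of a player is a condition
$$\nu(A)-\nu(B)\ge z,$$
where $A$ consists of that player's edges and $B$ of the opponent's. The goals are these.

(a) Each player has a goal for every vertex $v$ of the opponent. The set $A$ consists of the edges entering $v$, and $B$ of the edges leaving $v$. Here $z=1$, except that $z=0$ for $v=\textit{start}$.

(b) Positive has a goal for each $\delta$. The set $A$ consists of the edges leaving the vertices $(\delta,b)$ with $b\in\Gamma_*$. Here $B=\varnothing$ and $z=n_\delta$.

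(c) Negative has a goal for each $\delta$. The set $A$ consists of the edges entering the vertices $(\delta,b)$ with $b\ne*$. Here $B=\varnothing$ and $z=n_\delta$.

Goals are examined at the beginning of a turn. The debate *stops* at the first turn of $X$ at which a goal of $X$ holds.

**Lemma 7.** *Player $X$ has a strategy, without passes, such that:*

*(i) the debate stops, and $X$ records at most $n$ edges;*

*(ii) at no turn of the opponent does a goal of the opponent hold;*

*(iii) if the opponent passes, the debate stops at once.*

*Proof.* If the recorded edges form a walk from *start*, then the goal (a) for $v$ holds exactly when the walk ends at $v$. Player $X$ will always extend the walk. If the opponent fails to extend it, the goal (a) for its last vertex still holds, and the debate stops. This gives (iii). It also shows that the opponent's goals (a) fail at all of the opponent's turns.

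Keep a *cursor*, initially at the cell $(n_1,n_2)$. Lower its $\delta$-th coordinate by one whenever the walk enters a vertex $(\delta,b)$.

Let $X$ be Positive. While the cursor $(i,j)$ is interior, she moves to $\beta=(T(i-1,j),T(i,j-1))$. So the walk enters $(\delta,b)$ only when $b$ is the entry at the new cursor. In particular, the edge that brings the cursor to the boundary enters a vertex $(\delta,*)$, and no goal (c) holds at Negative's turns. From $(\delta,*)$ she moves to *exit*. This makes her goal (b) for $\delta$ true, and it is still true at her next turn.

Let $X$ be Negative. He maintains the following property: whenever the walk reaches a pair $\beta$, the cursor is interior and $f(\beta)$ differs from the entry there. This holds at the first pair, since $T(n_1,n_2)\notin F$. He can therefore choose $\delta$ so that $\beta_\delta$ differs from the entry at the new cursor. There are three cases.

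- The new cursor is interior and $\beta_\delta\ne*$. Every extension of the walk by Positive preserves the property.
- The new cursor is interior and $\beta_\delta=*$. Positive can extend the walk only to *exit*. Negative continues to *stop*, where she cannot extend it.
- The new cursor is on the boundary. Then $\beta_\delta\ne*$, so his goal (c) for $\delta$ holds from now on. At Positive's one remaining turn, her count in (b) for $\delta$ is only $n_\delta-1$.

While the cursor is interior, no goal (b) holds. This completes the proof of (ii). Finally, the cursor moves at most $n-1$ times, and $X$ records at most one edge more than that. This gives (i). ∎

We now build the marking game. Make two copies of every goal, and call them *claims*. The rows are as follows.

- Each edge has a row of length $n$. It is owned by the player to whom the edge does *not* belong.
- Each claim has a *button*. This is a row of length 1, owned by the claimant.
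- Each claim, with goal $\nu(A)-\nu(B)\ge z$, has two *reserves*. One has length $(|A|+1)n+2-z$ and is owned by the claimant. The other has length $(|B|+1)n$ and is owned by the other player.
- Each pair consisting of a claim of Positive and a claim of Negative has an *arbiter*. This is a row of length 1, owned by Positive.

A claim has two *sides*. The claimant's side consists of the rows of $B$ and the claimant's reserve. The other side consists of the rows of $A$ and the other reserve. Each player owns all the rows on his or her side.

The *lead* of a claim is the total length of the claimant's side minus the total length of the other side. If the only moves so far have recorded edges, by shortening their rows, then
$$\text{lead}=\nu(A)-\nu(B)-z+2.\tag{4}$$
So the goal holds exactly when the lead is at least 2.

The function $W$ is defined by three rules.

1. If exactly one player has marked two or more buttons, that player loses.
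2. If each player has marked exactly one button, Positive wins if and only if the arbiter of these two claims is marked.
3. If exactly one button is marked altogether, its owner wins if and only if exactly one side of that claim contains a marked row.

In all other cases Negative wins. Only the lengths of the rows depend on $n_1$ and $n_2$.

**Theorem 8.** *Player $X$ wins this marking game robustly.*

*Proof.* Player $X$ follows Lemma 7, and records an edge by shortening its row. A move by the opponent in the row of one of the opponent's edges records that edge. Such a move cannot mark the row, since $X$ owns it. Any other move by the opponent, or a skip, counts as a pass.

By Lemma 7, the rows that $X$ needs are long enough, and the debate stops. At that moment $X$ is to move. Every move so far has recorded an edge, except possibly the opponent's last one.

*Case 1: the last move marked a button.* By Lemma 7(ii) and (4), that claim has lead at most 1. Neither of its sides has a mark. Player $X$ will never mark a button. By rules 1 and 3, it is enough for $X$ that in the end both sides have a mark or neither does.

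While the opponent's side is unmarked and has a live row, $X$ shortens that side. So the lead is at most $0$ at the opponent's turns. If the opponent now marks that side, it had positive length before the move, and hence so does the side of $X$. Then $X$ marks one of its rows. If the opponent's side dies unmarked, $X$ marks nothing. In both events the remaining moves of $X$ are arbitrary moves without marks.

*Case 2: no button is marked.* Some goal of $X$ holds. If the last move counted as a pass and was made in the row of an edge, then that edge belongs to $X$, and the move lowered no lead of $X$. Each button, reserve or arbiter is attached to at most one claim of $X$. So one of the two copies of the goal, say $\gamma$, has its button, reserves and arbiters untouched. By (4), its lead is at least 2. Player $X$ marks its button, and never marks another button.

Pair each live button of the opponent with the arbiter that it shares with $\gamma$. From now on $X$ uses the first of the following instructions that applies.

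- If the opponent has just marked a button, move in the paired arbiter, marking it if and only if $X$ is Positive. By rules 1 and 2, $X$ has now won.
- If the opponent has just moved in an arbiter whose paired button is alive, shorten that button, which kills it.
- If the opponent's side of $\gamma$ has a live row, shorten that row.
- The first time this instruction is reached, move in the side of $\gamma$ that belongs to $X$. Make a mark if and only if the opponent's side has none.
- Otherwise, shorten a live button of the opponent if there is one. If there is none, make any move without a mark.

At the opponent's turns every live button of the opponent has a live paired arbiter, so the first instruction can be carried out. Until the fourth instruction is used, the lead of $\gamma$ is at least 2 at the opponent's turns, and at least 1 at the turns of $X$. So, unless $X$ has already won, the fourth instruction is reached and can be carried out. The opponent's side is dead by then, so exactly one side of $\gamma$ ends with a mark. If the opponent never marks a button, $X$ wins by rule 3. ∎

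## 6 Marking games with long rows

On a diagonal every pile grows, but buttons and arbiters have length 1. We replace each of them by a race between two long rows.

Designate some rows of a marking game as *short*. Replace each short row by a *pair* of rows $U,V$. The owner of the short row owns $U$, and the other player owns $V$.

At the end of play, a pair in which $V$ is marked is a *fault*. It is charged to the owner of $U$ if $U$ is also marked, and to the owner of $V$ if not. If only one player has faults, that player loses. If both have faults, Negative wins. If there are no faults, the old function $W$ decides, with each $U$ in the place of its short row.

**Lemma 9.** *Suppose that a player $X$ robustly wins the old game when all short rows have length 1. Then, for every $N\ge0$, player $X$ robustly wins the new game in which each $U$ has length $N+1$, each $V$ has length $N$, and the other rows are unchanged.*

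*Proof.* Player $X$ will mark a row $U$ only when $V$ is dead and unmarked, and will mark a row $V$ only when $U$ is already marked. So $X$ never has a fault.

If the opponent marks some $V$, then $U$ is unmarked and belongs to $X$, who wins by making no more marks. If the opponent marks some $U$ while $V$ is alive, then $X$ marks $V$ and wins. Assume from now on that neither event occurs.

Player $X$ keeps an imagined play of the old game. A pair is *open* while its short row is alive in the imagined play, and *closed* afterwards. A closed pair is *pending* if $X$ has marked the short row in the imagined play but has not yet marked $U$.

The *local move* in a closed pair is defined as follows. If the pair is pending, shorten $V$ if it is alive, and otherwise shorten and mark $U$. If the pair is not pending, shorten $U$ if it is alive, and otherwise $V$, without marking.

Write $|U|$ and $|V|$ for the current lengths. At the opponent's turns, $X$ maintains
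$$\begin{aligned}
|U|&=|V|+1&&\text{in open pairs,}\\
|U|&\ge|V|+2&&\text{in pending pairs,}\\
|U|&\le|V|&&\text{in closed pairs where the opponent owns } U.
\end{aligned}\tag{5}$$

Two kinds of move are answered without changing the imagined play. If the opponent moves in an open pair whose row $V$ was alive, $X$ shortens the other row of that pair. If the opponent moves in a closed pair and leaves a live row there, $X$ makes the local move in that pair.

Every other turn of the opponent is passed to the imagined play. A move in an unchanged row is copied. A move in an open pair with lengths $(1,0)$ is copied to the short row, together with its mark if it has one. Anything else counts as a skip.

Player $X$ then consults the old strategy, and also does so on the first move if $X$ starts. If the strategy chooses an unchanged row, $X$ copies the move. If it chooses a short row, that pair closes, and $X$ makes the local move there. If the imagined play is over, $X$ makes the local move in any pair that has a live row.

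Each of these replies preserves or establishes the relevant line of (5). By the second line, $X$ marks $U$ in every pending pair before $U$ dies. By the third line and our assumption, the opponent makes no mark in a closed pair. So play ends without faults and with the same marks as the imagined play, and $X$ wins. ∎

## 7 CS along a diagonal

Consider a deterministic Turing machine with one two-way infinite tape, started on a blank tape with its head at cell 0. A halted machine keeps its configuration. Let $\tau(t,p)$ be the *content* of cell $p$ at time $t$. This is the tape symbol, together with the state if the head is at that cell.

**Theorem 10.** *Given such a machine and a set $F$ of cell contents, one can compute an action set $S$ with maximum $m$, a number of piles $k$, a position $x\in\mathbb Z_{\ge0}^k$, a vector $\varepsilon\in\{1,-1\}^k$ and positive integers $\theta,\lambda$ such that, for all integers $t,p$ with $|p|\le t$,*
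$$o(x+mt\mathbf 1+mp\varepsilon)=\begin{cases}\theta+\lambda,&\text{if }\tau(t,p)\in F,\\ \theta,&\text{otherwise.}\end{cases}$$

*Proof.* We first write the run as a table of the form (3). Let $\Sigma$ be the set of cell contents. There is a map $g$ with
$$\tau(t+1,p)=g\bigl(\tau(t,p-1),\tau(t,p),\tau(t,p+1)\bigr),$$
and $\tau(t,p)$ is blank for $|p|>t$. Let $\Gamma=\Sigma\cup\Sigma^2$. For $a,b,c\in\Sigma$ put
$$f(*,*)=\tau(0,0),\qquad f(a,b)=(a,b),\qquad f\bigl((a,b),(b,c)\bigr)=g(a,b,c).$$
A single argument $*$ is read as a blank or as a pair of blanks, according to the type of the other argument. All remaining values of $f$ are arbitrary. Induction on $t$ gives
$$\begin{aligned}
T(t+1+p,\ t+1-p)&=\tau(t,p)&&(|p|\le t),\\
T(t+2+p,\ t+1-p)&=\bigl(\tau(t,p),\tau(t,p+1)\bigr)&&(-t-1\le p\le t).
\end{aligned}$$

Put $n_1=t+1+p$ and $n_2=t+1-p$. By Theorem 8, Positive robustly wins the marking game of Section 5 if $\tau(t,p)\in F$, and Negative does otherwise.

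Next we give every row a length of the form $n_\delta+\text{constant}$. A row may be cut into several rows with the same owner and the same total length, where the old row counts as marked if any of its parts is marked. Moves in the parts correspond to moves in the old row, so robust wins are preserved.

Since $z\in\{0,1,n_1,n_2\}$, every edge row and every reserve has length $\alpha_1n_1+\alpha_2n_2+\alpha_0$. Here the $\alpha$'s are fixed nonnegative integers, and $\alpha_1+\alpha_2\ge1$. Cut such a row into $\alpha_1+\alpha_2$ rows of the required form. Then apply Lemma 9, with $N=n_1$, to the buttons and arbiters.

The rows, their owners and the winning rule do not depend on $t$ or $p$. Apply the construction of Section 4 to them. Form a position with a pile $[q_im+r_i]$ for each row, where $q_i$ is its length, and a pile $[n_1m+u]$ for each coupon $\langle u\rangle$ of $\langle R\rangle+C$. In every pile the coefficient of $m$ is $n_\delta$ plus a constant. Call $\delta$ the *type* of the pile.

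For each $\delta$, add a pile $[n_\delta m]$ if this is needed to make the number of piles of type $\delta$ even. If the constants have an odd sum, add $m$ pebbles to one of the piles $[n_1m+u]$. The coefficients of $m$ now have an even sum, for all $t$ and $p$.

By Lemma 3(i), this position is equivalent to a position $G$ as in Theorem 6, which gives the stated outcome. It has the form $x+mt\mathbf 1+mp\varepsilon$, where $\varepsilon$ is $1$ on the piles of type 1 and $-1$ on the piles of type 2. ∎

**Corollary 11.** *There are an action set $S$ and integers $k_0,\theta$ with the following property. For every $k\ge k_0$ there is a position $x\in\mathbb Z_{\ge0}^k$ such that deciding whether $o(x+n\mathbf 1)>\theta$, for $n$ given in binary, is EXPTIME-complete. In particular, the outcome along this diagonal is not eventually periodic.*

*Proof.* Only $O((n+1)^k)$ positions can be reached from $x+n\mathbf 1$, so the problem is in EXPTIME.

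Let $L$ be an EXPTIME-complete set of positive integers, written in binary. Take a machine $\mathcal M$ that uses only nonnegative cells and treats $p=1,2,\dots$ in turn. It decides on one track whether $p\in L$, and if so it puts a permanent flag in cell $p$ on another track. There is a polynomial $\pi$ such that $\mathcal M$ has dealt with $p$ within $2^{\pi(b)}$ steps, where $b$ is the number of bits of $p$. We may assume that $\pi(b)\ge b+1$.

A second machine reports these flags at cell 0 on a fixed schedule. In round $j=1,2,\dots$ its head walks from cell 0 to cell $j$ and back, so the round ends at time $j(j+1)$. On the way it simulates one step of $\mathcal M$. It also advances two markers, whose positions $(p,H)$ in successive rounds are
$$(1,1),\ (1,2),\ (2,2),\ (1,3),\ (2,3),\ (3,3),\ \dots$$
On the return trip it notes in its state whether cell $p$ is flagged.

The pair $(p,H)$ occurs in round $j=H(H-1)/2+p$. For $H=2^{\pi(b)}$ we have $j>H$. So the content of cell 0 at time $t=j(j+1)$ tells whether $p\in L$. Apply Theorem 10 to the second machine, with $F$ the set of contents whose state reports a flag. Then
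$$p\in L\quad\text{if and only if}\quad o(x+mt\mathbf 1)>\theta,$$
and $mt$ can be computed from $p$ in polynomial time. This proves hardness for some number of piles $k_0$.

For $k>k_0$, pad $x$ with zeros. Since $t$ is even, each new pile satisfies $[mt]\equiv t\langle m\rangle\equiv[0]$, and the same reduction works.

Finally, an eventually periodic sequence can be evaluated in polynomial time, whereas $\mathrm P\ne\mathrm{EXPTIME}$ by the time hierarchy theorem. ∎

**Corollary 12.** *There are an action set $S$, with maximum $m$, and a number of piles $k$ for which no algorithm decides, given $y\in\mathbb Z_{\ge0}^k$, whether the sequence $o(y+mt\mathbf 1)$, $t\ge0$, is eventually periodic.*

*Proof.* Let $\mathcal M_1,\mathcal M_2,\dots$ enumerate all Turing machines. Consider a machine that works in stages. In stage $j$ it simulates $\mathcal M_1,\dots,\mathcal M_j$ on blank input for $j$ steps each, and puts a permanent flag in cell $p$ for each $\mathcal M_p$ that has halted. It then visits the cells $1,\dots,j$, and finally spends at least $j$ consecutive steps on negative cells.

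Apply Theorem 10, with $F$ the set of contents that have both a flag and the head. Given $p$, let $y=x+mp(\mathbf 1+\varepsilon)$. If $\mathcal M_p$ never halts, the sequence is constantly $\theta$. If $\mathcal M_p$ halts, the sequence takes the value $\theta+\lambda$ infinitely often, and it has arbitrarily long runs of the value $\theta$. It is then not eventually periodic. ∎

## 8 Discussion

Only two actions, $m$ and $m-d$, drive the simulation. Almost all moves in it are greedy, and the computation lies in the order in which the piles are used. So a convergence theorem for one pile, which tells a player how much to take, cannot by itself solve the game on many piles.

We have not tried to save piles. The endgame of Section 4 uses exponentially many piles in the number of rows, so the constant $k_0$ is very large. Our results therefore do not decide the two-pile conjecture of [4]. They do show that a proof of it cannot extend to arbitrarily many piles. What is the least number of piles for which some diagonal fails to be eventually periodic?

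Our action sets also contain numbers of very different sizes, and Lemma 5 depends on this. Is the outcome eventually periodic along every diagonal, for any number of piles, when $|S|=2$, or when $\min S>m/2$?
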